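# Lipschitz Stability Implies Directional Differentiability for Elliptic and Parabolic Quasi-Variational Inequalities of Bellman Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study order-preserving quasi-variational inequalities whose obstacle map is a pointwise minimum of smooth maps. This class contains the smooth and the concave obstacle maps on spaces of continuous functions, as well as the obstacle of impulse control. We prove that monotone Lipschitz stability of a solution with respect to the right-hand side and the obstacle is equivalent to the existence of a positive strict supersolution of the linearization. This stability already implies Hadamard directional differentiability, without any smallness, compactness, or concavity. The derivative is the unique solution of an explicit linearized problem and has an adjoint representation. From the latter we obtain a multiplier system that is equivalent to Bouligand stationarity under arbitrary convex control constraints. The theory also covers impulse control without fixed cost, where the solutions form a continuum. An example shows that the derivative can be discontinuous for smooth data, so that no analogous theory exists in the energy space.

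## 1. Introduction and summary of results

We consider quasi-variational inequalities (QVIs) of the form
$$
\max\{\mathcal Ay+f(y)-u,\; y-\Phi(y)\}=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma. \tag{1.1}
$$
Here $\mathcal A$ is the negative Laplacian or the heat operator, $\Sigma$ is the (parabolic) boundary of $Q$, and $\Phi$ is nondecreasing. We ask when $y$ depends differentiably on $u$, which problem the derivative solves, and which optimality conditions hold when $u$ is a control. The guiding example is the impulse control problem of Bensoussan and Lions [5], whose obstacle is
$$
\Theta(y)(x)=\kappa+\operatorname*{ess\,inf}_{\xi\ge0,\ x+\xi\in\Omega}\big(c_0(\xi)+y(x+\xi)\big),\qquad \kappa\ge 0. \tag{1.2}
$$

For a fixed elliptic obstacle, the classical answers are due to Mignot [22] and Mignot and Puel [23]. The extensions to QVIs in [1–4, 25] work in the energy space. They need $\Phi$ or its derivative to be small, which excludes (1.2).

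Christof and Wachsmuth [12], building on [11], replaced smallness by order conditions. They obtain Lipschitz stability of the extremal solutions from superhomogeneity, and directional differentiability of the maximal solution $M$ from concavity. Their paper is our starting point, and it leaves three issues open.

First, there is a gap between the hypotheses for stability and those for differentiability. Second, the derivative for (1.2) is described only as the least element of a set of generalized solutions, whose definition involves the nonlinear problem. Nothing is said about its form for $\kappa=0$. In that case the solutions can form a continuum, and [12, Section 6.1] shows that linearizing the fixed-point equation can then be useless. Third, the optimality conditions that motivate [12] are not derived.

Among more recent contributions, [8] goes beyond concavity for two fixed parabolic obstacles, [10] differentiates smooth Hamilton–Jacobi–Bellman equations, and [17] treats parameter sensitivity in a one-dimensional impulse control model. None of these covers (1.1).

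We call $\Phi$ of *Bellman type* if it is a minimum of a compact family of nondecreasing $C^1$ maps; see (7.1). For such maps and their degenerate limits, we prove the following.

- **(Characterization of Lipschitz stability)** A solution lies on a locally unique, nondecreasing, Lipschitz branch if and only if the linearization has a positive strict supersolution. It suffices to test stability against one perturbation, which lowers $u$ and $\Phi$ by the same constant. (See Theorems 3.3 and 7.1.)

- **(Stability implies differentiability)** Every such branch is Hadamard directionally differentiable in all directions, with convergence at every point of $\overline Q$. Under a mild nondegeneracy condition, superhomogeneity alone is therefore enough. (See Theorem 4.2 and Corollary 7.2.)

- **(Unique characterization of derivatives)** The derivative is the unique solution of a linearized QVI that involves only the multiplier and the active constraints. It is also a minimum over the solutions of an adjoint equation. (See Theorems 5.3 and 5.4.)

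- **(Optimality conditions)** Bouligand stationarity is equivalent to an adjoint system, for every convex set of admissible controls. (See Theorem 6.1.)

- **(Impulse control)** The results on derivatives and optimality hold for $M$ when $\kappa>0$. On convex domains, and for costs that are concave along rays, they also hold when $\kappa=0$. For $\kappa>0$ and subadditive costs, the ordinary linearized fixed-point equation has the derivative as its only bounded solution. The method of [12] does not decide this. (See Theorem 7.5 and Proposition 7.6.)

We work with continuous solutions, $C^2$ domains, and $C^1$ nonlinearities. The statements of [12] for merely measurable data are thus not contained in ours.

Several of our tools have well-known ancestors. Positive supersolutions characterize the linear maximum principle [6]. Convex combinations with a strict subsolution are used in [18, 21]. Theorem 4.2 follows the pattern of value function results under Robinson's constraint qualification [9, Section 4.3]. We also use the stability argument for viscosity solutions [13] and the quasidifferential optimality condition of [14]. Forward equations for impulse and singular control appear in [7, 19]. What makes these tools applicable here is a local comparison estimate that needs no convexity (Lemma 3.2).

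### Content of the remaining sections

Section 2 fixes the setting. Sections 3 and 4 treat stability and differentiability. Section 5 characterizes the derivative, and Section 6 derives the optimality conditions. Section 7 applies the theory to (1.1) and (1.2) and ends with an example.

## 2. Preliminaries

We first rewrite (1.1) as a differential inequality coupled with a compact family of constraints. This form also accommodates the case $\kappa=0$ of (1.2).

### 2.1. Notation, standing assumptions, and problem setting

Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain. We treat two settings at once:

- $Q=\Omega$, $\Sigma=\partial\Omega$, $\mathcal A=-\Delta$, and $W=W^{2,q}(\Omega)$ with $d<q<\infty$;
- $Q=(0,T)\times\Omega$, $\Sigma$ is the closed parabolic boundary, $\mathcal A=\partial_t-\Delta$, and $W=W^{2,1}_q(Q)$ with $d+2<q<\infty$.

Set $X=\overline Q$, with its relative topology. Differential inequalities are meant in the sense of distributions, and $\mathcal M(X)$ denotes the finite signed Radon measures. We use the following classical facts; see [16, 20, 24].

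- **(F1)** The solution operator $N\colon L^q(Q)\to W\hookrightarrow C(X)$ of $\mathcal Av=h$, $v|_\Sigma=0$, is bounded and nondecreasing.
- **(F2)** If $v\in C(X)$, $O\subset X\setminus\Sigma$ is open, and $\mathcal Av\ge\eta$ in $O\cap Q$ for a constant $\eta>0$, then $v$ has no local minimum in $O$.
- **(F3)** Let $K\ge0$, $h\in L^q(Q)$, and $\psi\in C(X)$, and prescribe smooth boundary values below $\psi$. There is a unique $v\in C(X)$ with these boundary values such that $v\le\psi$ and $\mathcal Av+Kv\le h$, with equality in $\{v<\psi\}$. It depends continuously on $(h,\psi)$ and lies in $W$ if $\psi$ is smooth.
- **(F4)** Every $v\in C(X)$ with $\mathcal Av\le0$ is a uniform limit of functions $v_n\in W$ with $\mathcal Av_n\le0$.

For (F4), apply (F3) with $K=0$ and $h=0$. Take as obstacle and boundary values a smooth function between $v$ and $v+1/n$, and use the maximum principle.

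Our standing assumptions are these.

- The function $f\colon X\times\mathbb R\to\mathbb R$ and its derivative $f'$ in the last variable are continuous.
- $E$ is either $C(X)$ or $W$.
- $Z$ is the disjoint union of $\Sigma$ and a compact metric space $Z_0$. The map $\pi\colon Z\to X$ is continuous, and $c\colon Z\to(-\infty,\infty]$ is lower semicontinuous.
- $G=B+H$, where $B\colon E\to C(Z)$ is linear and bounded and $H\colon C(X)\to C(Z)$ is continuously Fréchet differentiable.
- For $z\in\Sigma$, we have $\pi(z)=z$, $c(z)=0$, and $G(v)(z)=v(z)$.
- If $v_1\le v_2$ in $E$ and $v_1(x)=v_2(x)$ at a point $x\notin\Sigma$, then
$$
G(v_1)\ge G(v_2)\quad\text{on }\pi^{-1}(x). \tag{2.1}
$$

The data space is $D=L^q(Q)\times C(Z)$, with norm $\|(h,g)\|=\|h\|_q+\|g\|_\infty$. For $(u,g)\in D$ we study
$$
\max\Big\{\mathcal Ay+f(y)-u,\ \max_{\pi(z)=x}\big(G(y)-c-g\big)(z)\Big\}=0,\qquad y=g\ \text{ on }\Sigma. \tag{Q}
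$$

**Definition 2.1 (subsolutions and solutions).** A function $v\in E$ is a *subsolution* of (Q) if $\mathcal Av+f(v)\le u$ in $Q$ and $G(v)\le c+g$ on $Z$. It is a *solution* if, in addition, $v=g$ on $\Sigma$ and $\mathcal Av+f(v)=u$ outside the compact set $\pi(\{G(v)=c+g\})$.

**Lemma 2.2 (strict subsolutions do not touch).** *Let $y$ solve (Q), let $O\subset X$ be open, and let $v\in E$ satisfy $v\le y$ on $X$. Suppose that $\mathcal Av+f(v)\le u-\eta$ in $O\cap Q$ for some $\eta>0$, and that $G(v)<c+g$ on $\pi^{-1}(O)$. Then $v<y$ in $O$.*

*Proof.* Assume $v(x)=y(x)$ for some $x\in O$. Then $x\notin\Sigma$, since $v<g=y$ on $O\cap\Sigma$. By (2.1), $G(y)<c+g$ on $\pi^{-1}(x)$, so $y$ solves the differential equation near $x$. Hence $\mathcal A(y-v)\ge\eta+f(v)-f(y)\ge\eta/2$ near $x$. This contradicts (F2). ∎

### 2.2. The reference solution

Through Section 6, $y$ is a fixed solution for the data $(u,0)$. We define
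$$
\mu=u-\mathcal Ay-f(y),\quad s=c-G(y),\quad \sigma=(\mu,s),\quad \Gamma=\{s=0\},\quad A=\pi(\Gamma).
$$
The multiplier $\mu$ is a nonnegative Radon measure on $Q$, and $\mu\in L^q(Q)$ if $E=W$. The slack $s\ge0$ is lower semicontinuous. Thus the active set $\Gamma$ and the coincidence set $A$ are compact. The linearized operators are
$$
L=\mathcal A+f'(y),\qquad \Lambda=B+H'(y),\qquad \mathcal L=(L,\Lambda),
$$
and the remainder is
$$
R(\phi)=\big(f(y+\phi)-f(y)-f'(y)\phi,\ H(y+\phi)-H(y)-H'(y)\phi\big).
$$
We have $R(0)=0$. In the supremum norms, the Lipschitz constant of $R$ on $\{\|\phi\|_\infty\le r\}$ tends to zero with $r$.

Inequalities between pairs are componentwise, and real numbers are identified with pairs of constant functions. An inequality holds *over* $O$ if its components hold in $O\cap Q$ and on $\pi^{-1}(O)$, respectively.

For $k\in D$, a *$k$-(sub)solution* is a (sub)solution for the data $(u,0)+k$. Thus $y+\phi$ is a $k$-subsolution if and only if
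$$
\mathcal L\phi+R(\phi)\le\sigma+k. \tag{2.2}
$$
For $k=(h,g)$ we write $Nk:=Nh$. Since $\mathcal LNk-k=(f'(y)Nh,\Lambda Nh-g)$, there is a constant $C_0$ with
$$
\|Nk\|_\infty+\|\mathcal LNk-k\|_\infty\le C_0\|k\|\qquad\forall k\in D. \tag{2.3}
$$

## 3. Characterization of Lipschitz stability

The following condition takes the place of smallness and concavity.

**Definition 3.1 (regularity).** The solution $y$ is *regular* if there are $e\in E$ and $\lambda>0$ with
$$
e\ge1,\qquad \mathcal Le+\lambda\sigma\ge1. \tag{3.1}
$$

It suffices to find $e>0$ such that $Le+\lambda\mu$ is bounded below by a positive constant and $\Lambda e>0$ on $\Gamma$. Indeed, $s$ then has a positive lower bound on the compact set $\{\Lambda e\le\eta\}$ for small $\eta>0$. Scaling $e$ and enlarging $\lambda$ gives (3.1).

**Lemma 3.2 (local comparison).** *Let $y$ be regular, and set $a=\|e\|_\infty+1$ and $C_1=(4a+1)C_0$. There is $r>0$ with the following property. If $y+\phi$ is a $k$-subsolution, $y+\psi$ is a $k'$-solution, and $\|\phi\|_\infty,\|\psi\|_\infty,\|k\|,\|k'\|\le r$, then*
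$$
\phi\le\psi+C_1\|(k-k')^+\|.
$$

*Proof.* Choose $r_0>0$ such that $R$ has Lipschitz constant at most $1/(4a)$ on the ball of radius $r_0$. Set $b_0=\min\{1/(2\lambda),r_0/(2a)\}$, and choose $r>0$ with
$$
\lambda r(1+C_0)\le\tfrac14,\qquad (1+2C_0)r\le \tfrac{r_0}2,\qquad (2+8C_0)r<b_0.
$$
Let $j=(k-k')^+$, so that $\|j\|\le2r$ and $k-j\le k'$. For $0\le b\le b_0$, define
$$
\phi_b=(1-\lambda b)\phi-be+\lambda bNk-Nj.
$$
Then $\|\phi_b-\phi\|_\infty\le ab+C_0\|j\|$ and $\|\phi_b\|_\infty\le r_0$. Consequently,
$$
R(\phi_b)-(1-\lambda b)R(\phi)\le \tfrac b4+C_0\|j\|+\lambda br.
$$
By (2.2), (2.3), and (3.1),
$$
\mathcal L\phi_b\le(1-\lambda b)\big(\sigma+k-R(\phi)\big)+\lambda b\sigma-b+\lambda bk-j+C_0(\lambda br+\|j\|).
$$
Adding the two estimates gives
$$
\mathcal L\phi_b+R(\phi_b)\le\sigma+k'-\tfrac b2+2C_0\|j\|.
$$
Put $b_1=4C_0\|j\|<b_0$. By Lemma 2.2, the continuous function $b\mapsto\max_X(\phi_b-\psi)$ has no zero in $(b_1,b_0]$. It is negative at $b_0$, because $\phi_{b_0}\le(1+3C_0)r-b_0<-r$. Hence $\phi_{b_1}\le\psi$, and so $\phi\le\psi+ab_1+C_0\|j\|$. ∎

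**Theorem 3.3 (regularity and stability).** *The following are equivalent.*

*(i) The solution $y$ is regular.*

*(ii) There is $C>0$ such that, for arbitrarily small $\tau>0$, the data $(u-\tau,-\tau\chi_{Z_0})$ admit a subsolution $v_\tau$ with $y-C\tau\le v_\tau\le y$.*

*In this case, let $y_i$ be $k_i$-solutions with $\|y_i-y\|_\infty,\|k_i\|\le r$ for $i=1,2$. Then*
$$
\|y_1-y_2\|_\infty\le C_1\|k_1-k_2\|, \tag{3.2}
$$
*and $k_1\le k_2$ implies $y_1\le y_2$.*

*Proof.* Assume (i). For small $\tau$,
$$
\mathcal L(-2\tau e)+R(-2\tau e)\le2\tau\lambda\sigma-2\tau+o(\tau)\le\sigma-\tau,
$$
so we may take $v_\tau=y-2\tau e$.

Assume (ii), and set $e_\tau=(y-v_\tau)/\tau$, so that $0\le e_\tau\le C$. By (2.2), $\mathcal Le_\tau+\sigma/\tau\ge1/2$ in $Q$ and on $Z_0$ for some small $\tau$. Since $\mathcal L1$ is bounded and $\Lambda$ acts on $\Sigma$ by restriction, $e=1+e_\tau/\varepsilon$ satisfies (3.1) for small $\varepsilon>0$.

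The remaining claims follow from Lemma 3.2. ∎

## 4. Directional differentiability without concavity

In Sections 4–6, $y$ is regular. For $k\in D$, define
$$
\mathcal K(k)=\{\phi\in E\mid \mathcal L\phi\le k+\lambda'\sigma\text{ for some }\lambda'>0\},\qquad \delta_k(x)=\sup_{\phi\in\mathcal K(k)}\phi(x).
$$

**Lemma 4.1 (properties of $\mathcal K$).** *Let $k,k'\in D$ and $b\ge0$.*

*(i) If $\phi\in\mathcal K(k')$, then $\phi+N(k-k')-(C_0\|k-k'\|+b)e\in\mathcal K(k-b)$.*

*(ii) Every $\phi\in\mathcal K(k)$ satisfies $\phi\le C_1\|k\|$.*

*In particular, $\delta_k$ is bounded and lower semicontinuous.*

*Proof.* Part (i) follows from (2.3) and (3.1). If $\phi\in\mathcal K(k)$, then (2.2) shows that
$$
y+\tau\phi\ \text{ is a }\big(\tau k+R(\tau\phi)\big)\text{-subsolution for small }\tau>0. \tag{4.1}
$$
Compare it with $y$ by Lemma 3.2, divide by $\tau$, and let $\tau\to0$. This gives (ii). Finally, $\mathcal K(k)\ne\emptyset$ by (i), since $0\in\mathcal K(0)$. ∎

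**Theorem 4.2 (Hadamard directional differentiability).** *Let $0<\tau_n\to0$ and $k_n\to k$ in $D$. Let $y_n$ be $\tau_nk_n$-solutions with $\|y_n-y\|_\infty\le r$. Then the difference quotients $d_n=(y_n-y)/\tau_n$ are uniformly bounded, and*
$$
d_n(x)\to\delta_k(x)\qquad\text{for every }x\in X.
$$
*In particular, they converge in $L^p(Q)$ for all $p<\infty$. Moreover,*
$$
\liminf_{n\to\infty} d_n(x_n)\ge\delta_k(x)\qquad\text{whenever }x_n\to x, \tag{4.2}
$$
*and there are $\phi_n\in\mathcal K(k)$ with $\|\phi_n-d_n\|_\infty\to0$.*

*Proof.* The bound follows from (3.2). It implies $R(\tau_nd_n)/\tau_n\to0$ uniformly. By (2.2),
$$
d_n\in\mathcal K\big(k_n-R(\tau_nd_n)/\tau_n\big).
$$
Lemma 4.1(i) now provides the functions $\phi_n$. Thus $d_n\le\delta_k+o(1)$ uniformly.

Conversely, let $\phi\in\mathcal K(k)$. By (4.1) and Lemma 3.2, for large $n$,
$$
\phi\le d_n+C_1\big\|k-k_n+R(\tau_n\phi)/\tau_n\big\|.
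$$
Hence $\liminf d_n(x_n)\ge\phi(x)$ whenever $x_n\to x$. Taking the supremum over $\phi$ proves (4.2), and pointwise convergence follows. ∎

In [12], the difference quotients converge because concavity makes them monotone. Here they need not be monotone. Up to uniformly small errors, they belong to $\mathcal K(k)$ and eventually dominate each of its elements.

## 5. Unique characterization of directional derivatives

We give a primal and a dual description of $\delta_k$, where $k=(h,g)$. Neither involves the inactive constraints or the perturbed problems.

### 5.1. The linearized quasi-variational inequality

Formal linearization of the active parts of (Q) gives
$$
\max\Big\{L\delta-h\ \text{ (where }\mu=0),\ \max_{z\in\Gamma,\ \pi(z)=x}(\Lambda\delta-g)(z)\Big\}=0. \tag{L}
$$
The derivative may be discontinuous (Section 7.3), so (L) needs a weak interpretation.

Let $\mu_a$ be the Lebesgue density of $\mu$. We say that *$L\phi\le h$ off $\mu$ in $O$* if
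$$
L\phi\le h+j+\lambda'\mu\quad\text{in }O\cap Q \tag{5.1}
$$
for some $\lambda'>0$ and some $j\in L^q(Q)$ that vanishes a.e. on $\{\mu_a=0\}$. If $\mu\in L^q(Q)$ and $\phi\in W$, this simply means that $L\phi\le h$ a.e. on $O\cap\{\mu=0\}$.

**Definition 5.1 (solutions of (L)).**

(i) A *subsolution* is a function $\phi\in E$ with $L\phi\le h$ off $\mu$ in $X$ and $\Lambda\phi\le g$ on $\Gamma$.

(ii) A *supersolution* is a bounded, lower semicontinuous function $\zeta$ that no strict local subsolution touches from below. That is, there are no $\phi\in E$, $x\in X$, and $\eta>0$ such that
$$
\phi\le\zeta,\quad \phi(x)=\zeta(x),\quad \Lambda\phi<g\text{ on }\Gamma\cap\pi^{-1}(x),\quad L\phi\le h-\eta\text{ off }\mu\text{ near }x.
$$

(iii) A *solution* is a supersolution that is a pointwise limit of subsolutions.

The pointwise closure in (iii) plays the role of the energy closure in Mignot's critical cone.

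**Lemma 5.2.** *Let $\phi\in E$, let $O\subset X$ be open, and let $\lambda_n\to\infty$. Suppose that $L\phi\le h$ off $\mu$ in $O$ and that $\Lambda\phi\le g$ on $\Gamma\cap\pi^{-1}(\overline O)$. Then there are $j_n\to0$ in $D$ such that $\mathcal L\phi\le k+j_n+\lambda_n\sigma$ over $O$ for large $n$.*

*Proof.* With $j$ and $\lambda'$ from (5.1), take
$$
j_n=\Big(\big(j-(\lambda_n-\lambda')\mu_a\big)^+,\ \max_{\pi^{-1}(\overline O)}(\Lambda\phi-g-\lambda_ns)^+\Big).
$$
The first component tends to zero by dominated convergence. The second does so by Dini's theorem for upper semicontinuous functions. ∎

**Theorem 5.3 (linearized QVI).** *Every subsolution of (L) lies below every supersolution. In the situation of Theorem 4.2, $\delta_k$ is the unique solution of (L). It is the smallest supersolution and the supremum of all subsolutions.*

*Proof.* Let $\zeta$ be a supersolution and $\phi\in\mathcal K(k)$. The maximum $b$ of $(\phi-\zeta)/e$ is attained. If $b>0$, then $\phi-be\in\mathcal K(k-b)$ is a strict subsolution touching $\zeta$ from below. Hence $\phi\le\zeta$. By Lemmas 5.2 and 4.1(i), every subsolution is a uniform limit of elements of $\mathcal K(k)$. This proves the first claim.

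The elements of $\mathcal K(k)$ are subsolutions, and $\delta_k$ is a pointwise limit of such elements by Theorem 4.2. All remaining claims therefore follow once $\delta_k$ is shown to be a supersolution.

Suppose that $\phi$, $x$, and $\eta$ violate this property. Subtracting a small multiple of $|\cdot-x|^2$, we may assume $\phi<\delta_k$ on $X\setminus\{x\}$. After decreasing $\eta$, there is a neighborhood $O$ of $x$ on which Lemma 5.2 applies with $k-\eta$ in place of $k$. Thus
$$
\mathcal L\phi\le k-\eta+j_n+\sigma/\tau_n\quad\text{over }O,\qquad j_n\to0.
$$
Set $\psi_n=\phi+N(k_n-k-j_n)-b_n$, where the constant $b_n$ is chosen so that $\max_X(\psi_n-d_n)=0$. Let $x_n$ be a maximum point.

Since $d_n(x)\to\phi(x)$, we have $\liminf b_n\ge0$. Along a subsequence with $x_n\to x'$, (4.2) gives $\limsup b_n\le\phi(x')-\delta_k(x')$. It follows that $x_n\to x$ and $b_n\to0$. By (2.3), for large $n$,
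$$
\mathcal L(\tau_n\psi_n)+R(\tau_n\psi_n)\le\sigma+\tau_nk_n-\tau_n\eta/2\quad\text{over }O.
$$
But $y+\tau_n\psi_n$ touches $y_n$ from below at $x_n\in O$. This contradicts Lemma 2.2. ∎

### 5.2. Adjoint representation

For $w\in\mathcal M(X)$, consider the equation
$$
\int_Q p\,L\phi\,\mathrm dx+\int_Z\Lambda\phi\,\mathrm d\gamma=\int_X\phi\,\mathrm dw\qquad\forall\phi\in W \tag{5.2}
$$
for $(p,\gamma)\in D^*=L^{q'}(Q)\times\mathcal M(Z)$.

If (5.2) holds, then $\phi\mapsto\int p\,\mathcal A\phi\,\mathrm dx$ extends continuously from $W$ to $E$. We denote the extension by $\langle p,\mathcal A\phi\rangle$, and (5.2) then holds for all $\phi\in E$. If $p\ge0$, then (F4) shows that $\mathcal A\phi\le0$ implies $\langle p,\mathcal A\phi\rangle\le0$.

We have $\mu=\mathcal Av_\mu$ with $v_\mu=N(u-f(y))-y\in E$. So $\langle p,\mu\rangle$ is defined, and it equals $\int p\mu\,\mathrm dx$ if $\mu\in L^q(Q)$. For $w\ge0$, set
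$$
P(w)=\big\{(p,\gamma)\in D^*\ \big|\ \text{(5.2) holds},\ p\ge0,\ \gamma\ge0,\ \langle p,\mu\rangle=0,\ \operatorname{supp}\gamma\subset\Gamma\big\}.
$$

**Theorem 5.4 (adjoint formula).** *For every $w\ge0$ in $\mathcal M(X)$, the set $P(w)$ is nonempty, convex, and weak-star compact. In the situation of Theorem 4.2,*
$$
\int_X\delta_k\,\mathrm dw=\min_{(p,\gamma)\in P(w)}\ \int_Qph\,\mathrm dx+\int_Zg\,\mathrm d\gamma. \tag{5.3}
$$

*Proof.* Define $F(k)=\sup\{\int\phi\,\mathrm dw\mid\phi\in\mathcal K(k)\}$ for $k\in D$. This function is superadditive and positively homogeneous, and $|F(k)|\le C\|k\|$ by Lemma 4.1. By the Hahn–Banach theorem, $F$ is the pointwise minimum of its majorants in $D^*$, and these form a nonempty, convex, weak-star compact set. In the situation of Theorem 4.2, dominated convergence along $\phi_n$ gives $F(k)=\int\delta_k\,\mathrm dw$. It remains to identify the majorants with $P(w)$.

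Let $(p,\gamma)\in P(w)$ and $\phi\in\mathcal K(k)$. For some $\lambda'>0$,
$$
\mathcal A\big(\phi+N(f'(y)\phi-h)-\lambda'v_\mu\big)\le0.
$$
Pairing with $p$ gives $\langle p,\mathcal A\phi\rangle+\int pf'(y)\phi\,\mathrm dx\le\int ph\,\mathrm dx$. Also $\Lambda\phi\le g$ on $\Gamma$. By (5.2), $(p,\gamma)$ majorizes $F$.

Conversely, let $(p,\gamma)$ majorize $F$. We test with four kinds of elements.

- For $\phi\in W$, we have $\pm\phi\in\mathcal K(\pm\mathcal L\phi)$. This yields (5.2).
- For $k\ge0$, we have $0\in\mathcal K(k)$. This yields $p\ge0$ and $\gamma\ge0$, and hence $\langle p,\mu\rangle\ge0$.
- For $g\ge0$ with compact support in $Z\setminus\Gamma$, we have $0\in\mathcal K((0,-g))$. This yields $\operatorname{supp}\gamma\subset\Gamma$.
- We have $v_\mu\in\mathcal K((f'(y)v_\mu,\Lambda v_\mu))$. Together with (5.2), this yields $\langle p,\mu\rangle\le0$.

Thus $(p,\gamma)\in P(w)$. ∎

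Dirac measures are allowed in (5.3), so the formula determines $\delta_k$ at every point.

## 6. Optimality conditions

Let $U\subset L^q(Q)$ be convex with $u\in U$. Let $S\colon U\to E$ assign to each $v\in U$ a solution for the data $(v,0)$. We assume that $S(u)=y$ and that $S$ is continuous at $u$ as a map into $C(X)$. Consider
$$
\text{minimize }J(S(v),v)\quad\text{over }v\in U, \tag{6.1}
$$
where $J\colon C(X)\times L^q(Q)\to\mathbb R$ is Fréchet differentiable at $(y,u)$. Denote its partial derivatives by $w\in\mathcal M(X)$ and $\ell\in L^{q'}(Q)$. Let $w=w^+-w^-$ be the Jordan decomposition.

By Theorem 4.2, the reduced objective is directionally differentiable. Every local minimizer is therefore *Bouligand stationary*:
$$
\int_X\delta_{(h,0)}\,\mathrm dw+\int_Q\ell h\,\mathrm dx\ge0\qquad\forall h\in U-u. \tag{6.2}
$$

**Theorem 6.1 (dual form of Bouligand stationarity).** *Condition (6.2) holds if and only if, for every $(p_1,\gamma_1)\in P(w^+)$, there is $(p_2,\gamma_2)\in P(w^-)$ such that*
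$$
\int_Q(p_1-p_2+\ell)(v-u)\,\mathrm dx\ge0\qquad\forall v\in U. \tag{6.3}
$$

*Proof.* By (5.3), condition (6.2) says that, for every $(p_1,\gamma_1)\in P(w^+)$,
$$
\inf_{h\in U-u}\ \max_{(p_2,\gamma_2)\in P(w^-)}\int_Q(p_1-p_2+\ell)h\,\mathrm dx\ge0.
$$
Both sets are convex, $P(w^-)$ is weak-star compact, and the integral is affine and continuous in each argument. The minimax theorem allows us to exchange the infimum and the maximum. ∎

Particular choices of $(p_1,\gamma_1)$ produce sign conditions.

**Corollary 6.2 (sign conditions).** *Assume (6.2). Let $\Gamma_0$ be compact with $\Sigma\subset\Gamma_0\subset\Gamma$ and $\operatorname{supp}\mu\subset\pi(\Gamma_0)$. Then (5.2) has a solution $(p,\gamma)$ such that*
$$
\langle p,\mu\rangle=0,\qquad \operatorname{supp}\gamma\subset\Gamma,\qquad p\le0\text{ a.e. on }\pi(\Gamma_0),\qquad \gamma\le0\text{ on }\Gamma\setminus\Gamma_0,
$$
*and $\int(p+\ell)(v-u)\,\mathrm dx\ge0$ for all $v\in U$. If $\mathbb R_+(U-u)$ is dense in $L^q(Q)$, then $p=-\ell$, and $p\le0$ a.e. on all of $A$.*

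*Proof.* Replace $u$ by $u+\chi_{\pi(\Gamma_0)}$ and $c$ by $c+\operatorname{dist}(\cdot,\Gamma_0)$. Then $y$ is still a solution, with active set $\Gamma_0$. It is still regular, because $\sigma$ has increased. Theorem 5.4 for the modified problem provides $(p_1,\gamma_1)\in P(w^+)$ with $p_1=0$ a.e. on $\pi(\Gamma_0)$ and $\operatorname{supp}\gamma_1\subset\Gamma_0$. Subtract the pair $(p_2,\gamma_2)$ given by Theorem 6.1.

Under the density assumption, (6.3) forces $p=-\ell$ for every admissible $\Gamma_0$. The choice $\Gamma_0=\Gamma$ gives the last claim. ∎

If $\pi$ is injective on $\Gamma$, the smallest $\Gamma_0$ lies over the closure of $\Sigma\cup\operatorname{supp}\mu$. In the dense case we then obtain the sign conditions of strong stationarity [23], read a.e. for $p$ and off this closed set for $\gamma$.

## 7. Applications and examples

We now turn to (1.1) and (1.2). In both cases we also prove that the perturbed solutions required in Theorem 4.2 exist.

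### 7.1. Elliptic and parabolic obstacle-type QVIs

A map $\Phi$ from a neighborhood of $y$ in $C(X)$ to $C(X)$ is of *Bellman type* if
$$
\Phi(v)(x)=\min_{z\in Z_0,\ \pi(z)=x}\big(\Psi(v)(z)+c(z)\big). \tag{7.1}
$$
Here $Z_0$, $\pi$, and $c$ are as in Section 2.1, and $\Psi\colon C(X)\to C(Z_0)$ is nondecreasing and $C^1$. Only the values near $y$ will matter.

Nondecreasing $C^1$ maps are of this type, with $Z_0=X$. So is every nondecreasing concave map. Indeed, such a map is bounded on a ball around $y$ by monotonicity. On a smaller ball $\mathcal O$, the supergradients of the functions $\Phi(\cdot)(x)$ are therefore nonnegative measures of mass at most some $m$. Take
$$
Z_0=X\times\{\nu\ge0\mid\nu(X)\le m\},\qquad \Psi(v)(x,\nu)=\int v\,\mathrm d\nu,\qquad c(x,\nu)=\sup_{v\in\mathcal O}\Big(\Phi(v)(x)-\int v\,\mathrm d\nu\Big),
$$
with the weak-star topology on the measures. The class is also closed under sums and finite minima.

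For $(u,g)\in L^q(Q)\times C(X)$, consider
$$
\begin{gathered}
y\in C(X),\qquad y|_\Sigma=0,\qquad y\le\Phi(y)+g,\\
\mathcal Ay+f(y)\le u,\ \text{ with equality in }\{y<\Phi(y)+g\}.
\end{gathered}\tag{7.2}
$$
This is (Q) with $E=C(X)$ and $G(v)=v\circ\pi-\Psi(v)$ on $Z_0$. The perturbation is $g\circ\pi$ on $Z_0$ and zero on $\Sigma$.

**Theorem 7.1 (stability implies differentiability).** *Let $y$ solve (7.2) for $(u,0)$. Suppose that $\Phi$ is of Bellman type and that $\Phi(y)>0$ on $\Sigma$. The following are equivalent.*

*(i) The solution $y$ is regular.*

*(ii) For some $C>0$ and all small $\tau>0$, the data $(u-\tau,-\tau)$ admit a solution between $y-C\tau$ and $y$.*

*(iii) For all data near $(u,0)$, there is exactly one solution in a fixed neighborhood of $y$. The resulting map is nondecreasing and Lipschitz continuous from $L^q(Q)\times C(X)$ to $C(X)$.*

*If these conditions hold, the map in (iii) is Hadamard directionally differentiable at $(u,0)$ in every direction, in the sense of Theorem 4.2. Theorems 5.3, 5.4, and 6.1 apply to it.*

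*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.3. Assume (i). By the same theorem, it remains to construct solutions that tend to $y$ as the data tend to $(u,0)$.

Fix $K\ge\|f'(y)\|_\infty$. For $\theta\in[0,1]$, set
$$
f_\theta(v)=\theta f(v)+(1-\theta)\big(f(y)+K(v-y)\big),\qquad \Phi_\theta(v)=\theta\Phi(v)+(1-\theta)\Phi(y).
$$
The function $y$ solves each of the corresponding problems. Since $e>0$ and $\Psi'(y)e\ge0$, we have $\mathcal L_\theta e\ge\mathcal Le$. For $\theta>0$, the slack satisfies $s_\theta\ge\theta s$. For $\theta=0$, we have $\Lambda_0e=e\circ\pi\ge1$. Thus $y$ is regular for every $\theta$, with the same $e$. The constants $C_0$ and $C_1$ can therefore be chosen independently of $\theta$.

Call $\theta$ *good* if the $\theta$-problem has a $C_1$-Lipschitz solution map $S_\theta$, defined for small perturbations $k$, with $S_\theta(0)=y$. By (F3) and (3.2), the value $0$ is good. The map
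$$
\Xi(v)=\big(f_0(v)-f(v),\ \Phi(v)-\Phi(y)\big)
$$
vanishes at $y$ and has a Lipschitz constant $C_2>0$ near $y$. Let $\theta$ be good and $C_1C_2|\theta'-\theta|\le1/2$. For small $k$,
$$
v\mapsto S_\theta\big(k+(\theta'-\theta)\Xi(v)\big)
$$
is a contraction of the closed ball of radius $2C_1\|k\|$ around $y$. Its fixed point solves the $\theta'$-problem, and (3.2) shows that $\theta'$ is good. After finitely many steps we reach $\theta=1$. ∎

**Corollary 7.2 (superhomogeneous problems).** *In the setting of Theorem 7.1, let $y\ge0$ and $u\ge\eta>0$. Suppose that $f(\theta y)\le\theta f(y)$ and $\Phi(\theta y)\ge\theta\Phi(y)$ for $\theta<1$ near $1$. Then $y$ is regular under either of the following conditions.*

*(a) $\Phi(\theta y)\ge\theta\Phi(y)+(1-\theta)\eta$ for these $\theta$.*

*(b) $\Psi'(y)\operatorname{dist}(\cdot,A)>0$ on $\Gamma\cap Z_0$.*

*Proof.* For $z\in\Gamma\cap Z_0$, we have $\Psi(\theta y)(z)+c(z)\ge\theta y(\pi(z))$, with equality at $\theta=1$. Differentiating gives $\Lambda y\ge0$ on $\Gamma\cap Z_0$, and even $\Lambda y\ge\eta$ under (a). Similarly, $f'(y)y\ge f(y)$, so $Ly+\mu\ge\eta$. Under (a), the remark after Definition 3.1 applies to $e=y+\varepsilon$ for small $\varepsilon$.

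Assume (b). Since $f(y)\le0$ wherever $y=0$, (F2) gives $y>0$ on $X\setminus A$. Choose a smooth $\varphi\ge0$ with compact support in $X\setminus A$ that is uniformly close to $\operatorname{dist}(\cdot,A)$. Then $\Lambda\varphi=-\Psi'(y)\varphi<0$ on $\Gamma\cap Z_0$. The same remark applies to $e=y-\varepsilon\varphi+\varepsilon^2$ for small $\varepsilon$. ∎

Condition (a) holds, for small $\eta$, if $\Phi$ is concave on the nonnegative cone and $\Phi(0)>0$. Condition (b) holds if $\Phi$ is $C^1$ and $\Phi'(y)$ has a strictly positive kernel.

Every selection of continuous solutions that is continuous at $u$ agrees locally with the branch of Theorem 7.1. By [12, Theorem 3.2], this includes the minimal and the maximal solution whenever that theorem applies and they are continuous functions.

In causal parabolic problems, regularity can be automatic. Let $\Phi(v)=\psi+N(\vartheta(v))$ with $\psi\in C(X)$ and a nondecreasing $\vartheta\in C^1(\mathbb R)$. For $e=\exp(\beta t)$ we have $\Phi'(y)e\le\|\vartheta'(y)\|_\infty e/\beta$. Taking $\beta$ large shows that every solution is regular.

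### 7.2. Application in impulse control

We now work in the elliptic setting. Let $f\in C^1(\mathbb R)$ be nondecreasing and Lipschitz with $f(0)=0$; convexity is not required. Let $c_0\colon\mathbb R^d_+\to[0,\infty)$ be continuous and nondecreasing along rays, and write $\bar c=\kappa+c_0$. For $0\le u\in L^q(\Omega)$, the problem is
$$
\begin{gathered}
y\in H_0^1(\Omega),\qquad 0\le y\le\Theta(y),\\
\langle-\Delta y+f(y)-u,v-y\rangle\ge0\quad\forall v\in H^1_0(\Omega),\ v\le\Theta(y).
\end{gathered}\tag{7.3}
$$
For $v\ge-\kappa$, let $T(v,u)\ge0$ be the solution of the obstacle problem with obstacle $\Theta(v)$. By [12, Theorem 2.4, Lemmas 6.3(i), (ii), and 6.4], problem (7.3) has a largest solution $M(u)$, and $0\le v\le T(v,u)$ implies $v\le M(u)$. The proofs of these statements do not use convexity of $f$.

Since jumps only increase coordinates, the function $e(x)=\beta(\beta-\sum_i\exp x_i)$ with large $\beta$ satisfies
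$$
e\ge1,\qquad-\Delta e\ge1,\qquad e(x)-e(x+\xi)\ge|\xi|\quad(\xi\ge0,\ x,x+\xi\in\overline\Omega). \tag{7.4}
$$
For $u\in L^q(\Omega)$, let $\mathcal V(u)$ be the set of $v\in W$ with $-\Delta v+f(v)\le u$, $v\le0$ on $\partial\Omega$, and
$$
v(x)\le\bar c(\xi)+v(x+\xi)\qquad(\xi\ge0,\ x,x+\xi\in\overline\Omega). \tag{7.5}
$$

**Lemma 7.3 (approximation and global stability).** *The function $M(u)$ dominates $\mathcal V(u)$ and is a uniform limit of its elements. Moreover,*
$$
\|M(u_1)-M(u_2)\|_\infty\le C(\Omega,q)\|u_1-u_2\|_q\qquad\text{for all }u_1,u_2\ge0. \tag{7.6}
$$

*Proof.* Let $v\in\mathcal V(u)$ and $\tilde y=T(v^+,u)$. Since $v\le\Theta(v^+)$, we may test the obstacle problem with $\max(\tilde y,v)$. Testing the inequality for $v$ with $(v-\tilde y)^+$ then gives $v\le\tilde y$. Thus $v^+\le T(v^+,u)$, and so $v\le M(u)$.

Next, let $j=(u_1-u_2)^+$. By (7.4) and the monotonicity of $f$,
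$$
v\in\mathcal V(u_1)\quad\Longrightarrow\quad v-Nj-\operatorname{Lip}(Nj)\,e\in\mathcal V(u_2). \tag{7.7}
$$
The correction has supremum norm at most $C(\Omega,q)\|j\|_q$, because $q>d$.

Now set $y=M(u)$. We have $-\Delta y+f(y)\le u$ and $0\le y\le Nu$. Extend $y$ and $u$ by zero. Testing with $\varphi\min(1,ny)$ for $0\le\varphi\in C_c^\infty(\mathbb R^d)$ and letting $n\to\infty$ shows that the differential inequality holds in $\mathbb R^d$.

The inequality $y(x)\le\bar c(\xi)+y(x+\xi)$ holds for a.e. $(x,\xi)\in\mathbb R^d\times\mathbb R^d_+$. Only the case $x\in\Omega$, $x+\xi\notin\Omega$ needs an argument. There we follow the ray to its first boundary point and obtain $y(x)\le\Theta(Nu)(x)\le\bar c(\xi)$.

Let $y_\varepsilon$ be a radial mollification of $y$. It satisfies (7.5), and $\max_{\partial\Omega}y_\varepsilon\to0$. Also $y_\varepsilon-\max_{\partial\Omega}y_\varepsilon\in\mathcal V(\tilde u_\varepsilon)$, where
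$$
\tilde u_\varepsilon=u_\varepsilon+f(y_\varepsilon)-f(y)_\varepsilon\to u\quad\text{in }L^q(\Omega).
$$
By (7.7), there are $v_\varepsilon\in\mathcal V(u)$ with $\|v_\varepsilon-y_\varepsilon\|_\infty\to0$, and $v_\varepsilon\le y$ by the first step. Finally, $y$ minus the continuous Newtonian potential of $u$ is subharmonic in $\mathbb R^d$. Hence $y\le y_\varepsilon+o(1)$ uniformly a.e. in $\Omega$. So $v_\varepsilon\to y$ uniformly, and (7.6) follows from (7.7). ∎

We write (7.3) in the form (Q) in two cases. In both, $\pi$ is the projection onto $x$.

**Case (I): $\kappa>0$.** Take $E=C(X)$ and $Z_0=\{(x,\xi)\mid\xi\ge0,\ x,x+\xi\in X\}$, with
$$
G(v)(x,\xi)=v(x)-v(x+\xi),\qquad c(x,\xi)=\bar c(\xi).
$$
By Lemma 7.3, $M(u)$ is a subsolution. Outside the coincidence set, $\Theta(M(u))-M(u)$ is locally bounded away from zero, so the differential equation holds there. Thus $M(u)$ solves (Q).

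**Case (II): $\kappa\ge0$, $\Omega$ is convex, and $c_0$ is concave along rays.** This includes proportional costs and norms. We divide each constraint by the length of the jump and add jumps of length zero. Take $E=W$ and
$$
Z_0=\{(x,\omega,\rho)\mid\omega\ge0,\ |\omega|=1,\ \rho\ge0,\ x,x+\rho\omega\in X\},
$$
with
$$
G(v)(x,\omega,\rho)=-\int_0^1\omega\cdot\nabla v(x+t\rho\omega)\,\mathrm dt,\qquad c(x,\omega,\rho)=\frac{\bar c(\rho\omega)}{\rho}.
$$
The last quotient is nonincreasing in $\rho$, and we define $c$ at $\rho=0$ by its limit. Then $c$ is lower semicontinuous, since it is the supremum of the continuous functions $c(x,\omega,\max(\rho,1/n))$. Property (2.1) holds. By continuity of $\nabla v$, the inequality $G(v)\le c$ on $Z_0$ is equivalent to (7.5).

**Lemma 7.4 (strong solvability).** *In case (II), $M(u)$ belongs to $W$ and solves (Q).*

*Proof.* We use a bounded penalization of Lewy–Stampacchia type; cf. [24]. For $x\in\Omega$, let $V(v)(x)=\max_{\pi(z)=x}(G(v)-c)(z)$. This function is upper semicontinuous in $x$, and $|V(v)-V(\tilde v)|\le\|\nabla(v-\tilde v)\|_\infty$.

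For $0\le j\le u$, let $y_j\ge0$ solve $-\Delta y_j+f(y_j)=j$ with zero boundary values. By the compactness of $W\hookrightarrow C^1(X)$ and Schauder's theorem, the map
$$
j\mapsto u\min\big(1,\,n\max(0,-V(y_j))\big)
$$
has a fixed point $j_n$. Write $y_n$ for its state. We claim that $y_n$ satisfies (7.5).

Otherwise, the maximum $b$ of $y_n(x)-y_n(x+\xi)-\bar c(\xi)$ is positive. The points $x$ at which it is attained form a nonempty compact set $Y\subset\Omega$. Let $(x_0,\xi)$ be a maximizing pair, so that $\xi\neq0$. Near $x_0$, define
$$
\psi(x)=\begin{cases}\bar c(\xi)+y_n(x+\xi)&\text{if }x_0+\xi\in\Omega,\\[3pt] \bar c\Big(\dfrac{\nu\cdot(x_0+\xi-x)}{\nu\cdot\xi}\,\xi\Big)&\text{if }x_0+\xi\in\partial\Omega.\end{cases}
$$
In the second case, $\nu$ is the outer normal at $x_0+\xi$, and $\nu\cdot\xi>0$ by convexity. In both cases $-\Delta\psi+f(\psi)\ge0$. In the first this follows from $j_n\ge0$, and in the second from the concavity and nonnegativity of $\psi$.

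For $x$ near $x_0$, there is an admissible jump $\xi'\ne0$ with $\bar c(\xi')+y_n(x+\xi')\le\psi(x)$. In the second case, it is the jump to the boundary in direction $\xi$. Hence $y_n-\psi\le b$, with equality at $x_0$.

Near $x_0$ we have $y_n>\psi$, and therefore $V(y_n)>0$ and $j_n=0$. So $y_n-\psi$ is subharmonic there and equals $b$ by the strong maximum principle. Thus $Y$ is also open in $\mathbb R^d$, which is impossible. This proves the claim.

Along a subsequence, $j_n\rightharpoonup j$ in $L^q(\Omega)$ and $y_n\to y_j$ in $C^1(X)$. Then $y_j\in\mathcal V(u)$ and $j=u$ a.e. on $\{V(y_j)<0\}$. So $y_j$ solves (Q).

For $v\in\mathcal V(u)$ and $b>0$, the function $v-be$ cannot touch $y_j$ from below, by (7.4) and Lemma 2.2. Hence $v\le y_j$, and Lemma 7.3 gives $y_j=M(u)$. ∎

**Theorem 7.5 (first-order theory for impulse control).** *In cases (I) and (II), $M(u)$ is a regular solution of (Q) for every $0\le u\in L^q(\Omega)$. Let $0<\tau_n\to0$ and $h_n\to h$ in $L^q(\Omega)$, with $u+\tau_nh_n\ge0$. Then*
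$$
\frac{M(u+\tau_nh_n)-M(u)}{\tau_n}
$$
*converges boundedly, at every point of $\overline\Omega$, to the unique solution of (L) with $k=(h,0)$. Formula (5.3) holds. Theorem 6.1 and Corollary 6.2 apply with $S=M$ to every convex set of nonnegative controls.*

*Proof.* Since $f'\ge0$, (7.4) gives $\mathcal Le\ge1$. By (7.6), the perturbed solutions converge uniformly to $M(u)$. The results of Sections 4–6 now apply. ∎

In case (I), equation (5.2) implies
$$
-\Delta p+f'(y)p=w-\gamma_{\rm out}+\gamma_{\rm in}\quad\text{in }\Omega.
$$
Here $\gamma$ is carried by the optimal jumps, and $\gamma_{\rm out}$ and $\gamma_{\rm in}$ are its images under $(x,\xi)\mapsto x$ and $(x,\xi)\mapsto x+\xi$.

If $\kappa=c_0(0)=0$, then $\Theta(v)\le v$ for continuous $v$. Every $M(\theta u)$ with $0\le\theta\le1$ then solves (7.3), so the solutions form a continuum unless $M(u)=0$. Theorem 7.5 nevertheless characterizes the derivative, because the rescaled constraints can be linearized.

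For example, if $\kappa=0$ and $c_0(\xi)=\sum_i\xi_i$, then (Q) is an equation with gradient constraints as in [15]:
$$
\max\{-\Delta y+f(y)-u,\ -\partial_1y-1,\dots,-\partial_dy-1\}=0.
$$
The linearized constraints are $-\partial_i\delta\le0$ on $\{\partial_iy=-1\}$. No regularity of these sets is needed.

We next settle the question raised after [12, Theorem 6.6] for the classical subadditive costs.

**Proposition 7.6 (the linearized fixed-point equation).** *In case (I), let $f$ be convex and $c_0$ subadditive. Let $u,h\in L^\infty(\Omega)$ with $\operatorname{ess\,inf}u>0$, and set $y=M(u)$. Then $\delta=M'(u;h)$ is the only solution in $L^\infty(\Omega)$ of $\zeta=T'((y,u);(\zeta,h))$.*

*Proof.* With $y$ extended by zero, $\Theta(y)=\inf_{\xi\ge0}(\bar c(\xi)+y(\cdot+\xi))$. This function is continuous, and subadditivity gives $\Theta(y)(x)\le c_0(\xi)+\Theta(y)(x+\xi)$. Hence every jump that is optimal up to $\kappa/2$ ends in the compact set $Y=\{\Theta(y)-y\ge\kappa/2\}\subset X$. For $\|v-y\|_\infty<\kappa/4$, the infimum defining $\Theta(v)$ may therefore be restricted to targets in $Y$.

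For small $\tau$, $M(u+\tau h)$ solves the differential equation in a fixed relative neighborhood of $Y$. By local $W^{2,q}$ estimates up to the boundary, the difference quotients converge uniformly on $Y$. Thus
$$
\|\Theta(y+\tau\delta)-\Theta(M(u+\tau h))\|_\infty=o(\tau).
$$
The obstacle problem is nonexpansive in $L^\infty$ with respect to the obstacle. So $T(y+\tau\delta,u+\tau h)=M(u+\tau h)+o(\tau)$, and $\delta$ solves the linearized equation.

For uniqueness we use a scaling argument in the spirit of [21]. By [12, Lemma 5.3], $T$ is concave for $v\ge-\kappa$. Its derivative $T'$ at $(y,u)$ is therefore superlinear. It is also nondecreasing in its first argument, and
$$
T'(-y-\kappa,0)\ge T(-\kappa,u)-y\ge-y.
$$
Let $\zeta_1,\zeta_2$ be bounded solutions, and set $b=\|(\zeta_1-\zeta_2)/(y+\kappa)\|_\infty$. Then
$$
\zeta_1\ge T'(\zeta_2-b(y+\kappa),h)\ge\zeta_2-by,
$$
and the same holds with the indices exchanged. Hence $b\le b\|y/(y+\kappa)\|_\infty$, which forces $b=0$. ∎

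### 7.3. A one-dimensional example

We finally show that (L) cannot in general be posed in $H_0^1(\Omega)$.

Let $\Omega=(0,6)$ and $\kappa=1$. Let $c_0$ be smooth, concave, and increasing, with $c_0(\xi)=\xi$ exactly for $\xi\le4$. Put $\psi(x)=c_0(6-x)$. Choose a smooth function $\vartheta\le1$ such that

- $\{\vartheta=1\}=[1,3]$;
- $\vartheta$ is nondecreasing on $[0,1]$, with $\vartheta(0)=-\psi(0)$;
- $\vartheta\ge0$ on $[3,6]$, with zeros there exactly at $4$ and $6$;
- $y:=\psi+\vartheta$ is positive in $\Omega$, and $y''<0$ at both endpoints.

Let $f(v)=\alpha v$, with $\alpha$ so large that $-y''+\alpha y>0$ on $[0,6]$. Let $\mu\ge0$ be smooth and positive exactly on $(1,3)$, and set $u=-y''+\alpha y+\mu$.

For $x\le x'$, the slack of the jump from $x$ to $x'$ is
$$
\big[c_0(x'-x)+\psi(x')-\psi(x)\big]+\big[1+\vartheta(x')-\vartheta(x)\big].
$$
Both brackets are nonnegative, the first by subadditivity. They vanish together exactly for the jumps from $[1,3]$ to $6$ and from $[2,3]$ to $4$. Hence $y$ solves (7.3). By the uniqueness result [12, Theorem 6.6(iv)], $y=M(u)$.

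Take $h=-1$. Then $\delta=M'(u;h)\le0$ by monotonicity. The function
$$
\phi_0(x)=\frac{\exp(\sqrt\alpha\,(x-6))-1}{\alpha}
$$
is increasing and satisfies $L\phi_0=-1$ and $\phi_0(6)=0$. For every $\varphi\in C_c^\infty(1,2)$ with $0\le\varphi\le1$, the function $(1-\varphi)\phi_0$ is thus a subsolution of (L). By Theorem 5.3, $\delta=0$ on $(1,2)$.

On the other hand, every subsolution $\phi$ is nonpositive and satisfies $L\phi\le-1$ in $(3,6)$. So $\phi(4)\le-\eta$ with a fixed $\eta>0$. The active jumps to $4$ give $\phi\le-\eta$ on $[2,3]$, and therefore $\delta\le-\eta$ on $[2,3]$.

The derivative thus jumps at $x=2$, although all data are smooth, $u>0$, and $\kappa>0$. In particular, the difference quotients of $M$ are unbounded in $H_0^1(\Omega)$ and do not converge uniformly.

## References

[1] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Directional differentiability for elliptic quasi-variational inequalities of obstacle type*, Calc. Var. PDE, 58 (2019), Art. 39.

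[2] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Existence, iteration procedures and directional differentiability for parabolic QVIs*, Calc. Var. PDE, 59 (2020), Art. 95.

[3] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Optimal control and directional differentiability for elliptic quasi-variational inequalities*, arXiv:2008.13586.

[4] A. Alphonse, M. Hintermüller, C. N. Rautenberg, and G. Wachsmuth, *Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control*, arXiv:2312.13879.

[5] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars, 1984.

[6] H. Berestycki, L. Nirenberg, and S. R. S. Varadhan, *The principal eigenvalue and maximum principle for second-order elliptic operators in general domains*, Comm. Pure Appl. Math., 47 (1994), pp. 47–92.

[7] C. Bertucci, *Fokker–Planck equations of jumping particles and mean field games of impulse control*, arXiv:1803.06126.

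[8] S. Blomeyer and C. Christof, *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979.

[9] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[10] J.-F. Chassagneux, S. Crépey, G. Loeper, and J. Ruelland, *Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations*, arXiv:2610.35476.

[11] C. Christof, *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim., 57 (2019), pp. 192–218.

[12] C. Christof and G. Wachsmuth, *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, arXiv:2105.05895.

[13] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

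[14] V. F. Demyanov and A. M. Rubinov, *Constructive Nonsmooth Analysis*, Peter Lang, 1995.

[15] L. C. Evans, *A second order elliptic equation with gradient constraint*, Comm. PDE, 4 (1979), pp. 555–572.

[16] A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, 1982.

[17] K. L. Helmes, R. H. Stockbridge, and C. Zhu, *Long-term average impulse and singular control of a growth model with two revenue sources*, arXiv:2601.09646.

[18] H. Ishii and S. Koike, *Boundary regularity and uniqueness for an elliptic equation with gradient constraint*, Comm. PDE, 8 (1983), pp. 317–346.

[19] T. G. Kurtz and R. H. Stockbridge, *Stationary solutions and forward equations for controlled and singular martingale problems*, Electron. J. Probab., 6 (2001).

[20] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

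[21] T. Laetsch, *A uniqueness theorem for elliptic quasi-variational inequalities*, J. Funct. Anal., 18 (1975), pp. 286–287.

[22] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[23] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[24] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, 1987.

[25] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calc. Var. PDE, 59 (2020), Art. 82.
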